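# An elementary proof of the joint limit law for the number, mean and maximum of exceedances

Claude

*Autonomous unpublished manuscript*

## Abstract

A point pattern can be tested for novelty by counting its points in a region of low density and recording their mean and maximal exceedance on a log-density scale. Luca, Clifton and Vanrumste (2016) showed that these three features, normalized and conditioned on at least one exceedance, converge jointly to a mixture of translated chi-squared distributions. They assume independent, identically distributed points whose negative log-density has asymptotically exponential excesses, and thresholds at a fixed nonnegative normalized distance above its $1-1/k$ quantile, where $k$ is the size of the pattern.

This article gives a short proof under the same assumptions. The excesses are exchanged for exponential variables one at a time, and the resulting probability is evaluated by inclusion–exclusion. No point process limit, continuous mapping theorem or theory of truncated distributions is needed. The argument also shows that the convergence is uniform, with an error bound in terms of two univariate quantities.

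**Keywords:** Novelty detection; extreme value theory; peaks over threshold; Poisson approximation; inclusion–exclusion

## 1. Introduction

In novelty detection a model is fitted to normal data, and new data are flagged when the model accounts for them poorly. Abnormal examples are often too scarce to calibrate the decision. Extreme value theory (EVT) is useful here because it describes how far into the tail a normal sample should be expected to reach.

Luca et al. (2016) applied this idea to patterns $\{X_1,\ldots,X_k\}\subset\mathbb R^d$ drawn independently from a density $p$. They summarize a pattern by the number, mean and maximum of the exceedances of $-\log p(X_j)$ over a high threshold. Their main result, Theorem 2 of that paper, gives the joint limit law of these features as $k\to\infty$ under an exponential tail condition, recalled in (1) below.

In this article the theorem is proved from first principles. The limit passes easily from one excess to many for the following reason. When all excesses but one are held fixed, upper bounds on the mean and the maximum amount to a single upper bound on the remaining excess. Replacing that excess by an exponential variable therefore costs no more than the distance between two univariate distribution functions. Once all excesses are exponential, inclusion–exclusion produces the stated formula term by term.

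Section 2 discusses earlier work and the tail condition. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. Complete proofs are in Appendix A.

## 2. Related work and EVT

We first describe the existing proof and the origin of the ideas used here, and then fix the assumptions.

### 2.1 Related work

The only earlier proof of the theorem known to us is that of Luca et al. (2016). It factors the joint probability into the law of the count, the law of the maximum given the count, and the law of the mean given both. The three limits are found separately, using four outside results:

1. an equivalent form of the tail condition (Falk et al., 2011);
2. the Poisson limit for point processes of exceedances (Embrechts et al., 1997);
3. the continuous mapping theorem;
4. the distribution of a sum of truncated exponential variables (Bain and Weeks, 1964).

We keep the decomposition according to the count, since the limit is a mixture over its values. We do not condition on the maximum, so truncated distributions never arise and the maximum needs no limit theorem of its own. None of the four results is invoked. The earlier proof also takes the probability of exceeding the $1-1/k$ quantile to be exactly $1/k$. This can fail under the stated assumptions (Section 4.2), and the proof below covers that case.

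The law of the sum and maximum of a fixed number of exponential variables is known. Besides Bain and Weeks (1964), see Qeadan et al. (2012). Kozubowski et al. (2011) allow a geometric number of terms, and Efrem (2023) gives recurrences for general independent summands. Quantitative comparisons of exceedances with a limit model have been made by Stein's method (Feidt, 2013) and by coupling in Wasserstein distance (Bobbia et al., 2019).

The devices used here are classical. Exchanging variables one at a time is the method of Lindeberg (1922). The inclusion–exclusion step is the familiar one for sums of uniform variables and for the largest spacing (see Feller, 1971, Section I.9). The passage from pointwise to uniform convergence of distribution functions is due to Pólya (1920), and the facts in Theorem 1 are standard in EVT (Embrechts et al., 1997, Chapter 3). Our contribution is to combine these into a short, self-contained proof. All of them are derived where they are used.

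### 2.2 The exponential tail condition

Let $X$ have density $p$ on $\mathbb R^d$, and put

$$
Z=-\log p(X),\qquad T(w)=P(Z>w),\qquad a(w)=\mathbb E(Z-w\mid Z>w).
$$

The assumption of Luca et al. (2016) is

$$
\lim_{w\to\infty}\frac{T\big(w+x\,a(w)\big)}{T(w)}=e^{-x}\qquad\text{for all }x\ge0. \tag{1}
$$

It presupposes that $T(w)>0$ for every $w$ and that $a(w)$ is finite for large $w$. Continuity of $T$ is not assumed. For a fixed $u\ge0$ and all sufficiently large $k$, their thresholds are defined by

$$
c_k=\inf\{z: T(z)\le 1/k\},\qquad d_k=a(c_k),\qquad u_k=c_k+ud_k. \tag{2}
$$

Throughout, $\lambda=e^{-u}$.

## 3. The limit law of the EVT-based features

Section 3.1 treats the count and a single excess. Section 3.2 combines them into the joint law.

### 3.1 EVT-based features

Let $X_1,\ldots,X_k$ be independent copies of $X$, and let $Z_j=-\log p(X_j)$. The features are

$$
N_k=\#\{j:Z_j>u_k\},\qquad
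V_k=\frac1{N_k}\sum_{j:\,Z_j>u_k}(Z_j-u_k),\qquad
M_k=\max_{j:\,Z_j>u_k}(Z_j-u_k),
$$

the last two being defined when $N_k\ge1$. The distance between one normalized excess and a standard exponential variable is

$$
\varepsilon_k=\sup_{x\ge0}\left|\frac{T(u_k+xd_k)}{T(u_k)}-e^{-x}\right|.
$$

The following is proved in Appendix A.1.

**Theorem 1** *Assume (1), and let the thresholds be given by (2) with $u\ge0$. As $k\to\infty$:*

*(i) $P(N_k=l)\to e^{-\lambda}\lambda^l/l!$ for every $l\ge0$;*

*(ii) $\varepsilon_k\to0$.*

### 3.2 The joint distribution

For $l\ge1$, write

$$
\pi_{kl}=P(N_k=l\mid N_k\ge1),\qquad \pi_l=\frac{\lambda^le^{-\lambda}}{l!\,(1-e^{-\lambda})}.
$$

Both sequences sum to one, so their total variation distance is

$$
\eta_k=\sum_{l\ge1}(\pi_l-\pi_{kl})^+=\sum_{l\ge1}(\pi_{kl}-\pi_l)^+ .
$$

Let $\chi_{2l}$ be the chi-squared distribution function with $2l$ degrees of freedom, which vanishes on $(-\infty,0]$. The main result is proved in Appendix A.2.

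**Theorem 2** *Assume (1), and let the thresholds be given by (2) with $u\ge0$. For $v,m\ge0$ and integers $n\ge1$, put*

$$
F_k(v,m,n)=P\left(\frac{V_k}{d_k}\le v,\ \frac{M_k}{d_k}\le m,\ N_k\le n\ \Big|\ N_k\ge1\right)
$$

*and*

$$
F(v,m,n)=\sum_{l=1}^n\pi_l\sum_{i=0}^{l}(-1)^i\binom li e^{-im}\,\chi_{2l}\big(2(lv-im)\big). \tag{3}
$$

*Then*

$$
\sup_{v,m,n}\big|F_k(v,m,n)-F(v,m,n)\big|\ \le\ \eta_k+\frac{\lambda}{1-e^{-\lambda}}\,\varepsilon_k\ \longrightarrow\ 0\qquad(k\to\infty). \tag{4}
$$

For $m>0$, the terms of (3) with $i>\lfloor lv/m\rfloor$ are zero. On the domain $m/n\le v\le m$, formula (3) is therefore exactly formula (17) of Luca et al. (2016), and Theorem 2 contains their main theorem.

Their marginal laws follow as well, because the uniformity in (4) lets us send arguments to infinity. The inner sum in (3) is a probability, by (9) below. It tends to $(1-e^{-m})^l$ as $v\to\infty$ and to $\chi_{2l}(2lv)$ as $m\to\infty$. Letting also $n\to\infty$ gives

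$$
P\left(\frac{M_k}{d_k}\le m\ \Big|\ N_k\ge1\right)\to\sum_{l\ge1}\pi_l(1-e^{-m})^l=\frac{\exp(-\lambda e^{-m})-e^{-\lambda}}{1-e^{-\lambda}}
$$

and

$$
P\left(\frac{V_k}{d_k}\le v\ \Big|\ N_k\ge1\right)\to\sum_{l\ge1}\pi_l\,\chi_{2l}(2lv)=1-\frac1{e^\lambda-1}\sum_{l\ge1}\sum_{j=0}^{l-1}\frac{\lambda^l}{l!\,j!}(lv)^je^{-lv}.
$$

These are formulas (13) and (14) of their paper.

## 4. Examples

Two exact calculations illustrate the error bound and the role of atoms.

### 4.1 A planar Gaussian model

Let $X$ be standard normal in $\mathbb R^2$. Then $Z-\log 2\pi=\|X\|^2/2$ is standard exponential, so $d_k=1$, $T(u_k)=\lambda/k$ and $\varepsilon_k=0$. Only the binomial count contributes to (4).

Take $u=0$ and $k=20$. Then $\pi_{kl}>\pi_l$ only for $l=1,2$, and

$$
\eta_{20}\approx(0.5882-0.5820)+(0.2941-0.2910)<0.01 .
$$

For this model the limit formula is thus accurate to within $0.01$ at every argument for patterns of twenty points.

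### 4.2 A piecewise constant model

Choose disjoint intervals $I_1,I_2,\ldots$ of lengths $j\big(j^{-2}-(j+1)^{-2}\big)$, and let $p=1/j$ on $I_j$ and $p=0$ elsewhere. This is a density, and

$$
T(w)=(\lfloor e^w\rfloor+1)^{-2}\qquad(w\ge0).
$$

Since $T(w)\sim e^{-2w}$, we have $a(w)\to1/2$, and (1) holds. However, $kT(c_k)=k/\lceil\sqrt k\,\rceil^2$, which is less than one unless $k$ is a square. The identity $T(c_k)=1/k$ must therefore be replaced by the limit (5) below.

## 5. Conclusion

Under the exponential tail condition, the joint limit law of the number, mean and maximum of exceedances reduces to two univariate approximations: a Poisson law for the count and an exponential law for one excess. Monotonicity combines them with an additive error, and inclusion–exclusion accounts for the signs, weights and translations in the limit. The exchange step uses only that the event is preserved when an excess is lowered, so it also applies to other features that are nondecreasing in each excess.

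## Appendix A. Proofs

Beyond elementary probability and dominated convergence, no outside result is used.

### A.1 Proof of Theorem 1

**Proof** Since $T$ is positive everywhere, $c_k\to\infty$. We first check that

$$
kT(c_k)\to1. \tag{5}
$$

By (2) and right continuity, $T(c_k)\le1/k<T(w)$ for all $w<c_k$. If $T$ is continuous, this already gives (5).

In general, fix $x>0$ and put $g_k=\mathbb E(Z-c_k)^+$ and $w_k=c_k-xg_k$. The numbers $g_k$ are positive, finite and nonincreasing, so $w_k<c_k$ and $w_k\to\infty$. Moreover $a(w_k)\ge\mathbb E(Z-w_k)^+\ge g_k$, so $w_k+xa(w_k)\ge c_k$. By (1),

$$
1\ \ge\ kT(c_k)\ \ge\ \frac{T(c_k)}{T(w_k)}\ \ge\ \frac{T\big(w_k+xa(w_k)\big)}{T(w_k)}\ \longrightarrow\ e^{-x}.
$$

Letting $x\downarrow0$ proves (5). Applying (1) at $w=c_k$ with argument $u+x\ge0$ now gives

$$
kT(u_k+xd_k)=kT(c_k)\,\frac{T\big(c_k+(u+x)a(c_k)\big)}{T(c_k)}\ \longrightarrow\ \lambda e^{-x}\qquad(x\ge0). \tag{6}
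$$

(i) The count $N_k$ is binomial with success probability $q_k=T(u_k)$, and $kq_k\to\lambda$ by (6). Hence $\binom kl q_k^l(1-q_k)^{k-l}\to e^{-\lambda}\lambda^l/l!$.

(ii) By (6), $T(u_k+xd_k)/T(u_k)\to e^{-x}$ for each $x\ge0$. Both functions are nonincreasing with values in $[0,1]$. So for any integer $J\ge1$, $\varepsilon_k$ is at most $1/J$ plus the largest discrepancy at the $J$ points where $e^{-x}\in\{1/J,2/J,\ldots,1\}$. Let $k\to\infty$ and then $J\to\infty$. ■

### A.2 Proof of Theorem 2

**Proof** Let $W_1,W_2,\ldots$ have the law of $(Z-u_k)/d_k$ given $Z>u_k$, and let $E_1,E_2,\ldots$ be standard exponential, all independent. Define

$$
A_l=\big\{y\in(0,\infty)^l:\ y_1+\cdots+y_l\le lv,\ \ \max_j y_j\le m\big\},
$$

$$
\alpha_l=P\big((W_1,\ldots,W_l)\in A_l\big),\qquad \beta_l=P\big((E_1,\ldots,E_l)\in A_l\big).
$$

Given the set of indices at which $Z_j>u_k$, the corresponding normalized excesses are independent copies of $W_1$. Therefore

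$$
F_k(v,m,n)=\sum_{l=1}^n\pi_{kl}\,\alpha_l. \tag{7}
$$

*Exchanging the excesses.* Pass from $(W_1,\ldots,W_l)$ to $(E_1,\ldots,E_l)$ one coordinate at a time. Given the other coordinates, the set of values of the $j$th that put the vector in $A_l$ is either empty or an interval $(0,t]$. Since $|P(W_j\le t)-P(E_j\le t)|\le\varepsilon_k$ for every $t$, each exchange alters the probability by at most $\varepsilon_k$. Hence

$$
|\alpha_l-\beta_l|\le l\,\varepsilon_k. \tag{8}
$$

*Evaluating the exponential case.* Put $\Gamma_l=E_1+\cdots+E_l$. Then

$$
\begin{aligned}
\beta_l&=\sum_{i=0}^l(-1)^i\binom li\,P\big(\Gamma_l\le lv,\ E_1>m,\ldots,E_i>m\big)\\
&=\sum_{i=0}^l(-1)^i\binom li e^{-im}\,P(\Gamma_l\le lv-im)\\
&=\sum_{i=0}^l(-1)^i\binom li e^{-im}\,\chi_{2l}\big(2(lv-im)\big).
\end{aligned} \tag{9}
$$

The first line is inclusion–exclusion over the events $\{E_j>m\}$. For the second, the event $\{E_1>m,\ldots,E_i>m\}$ has probability $e^{-im}$, and given this event $E_1-m,\ldots,E_i-m,E_{i+1},\ldots,E_l$ are again independent standard exponential variables. The third holds because each $2E_j$ is chi-squared with two degrees of freedom. Thus $F(v,m,n)=\sum_{l=1}^n\pi_l\beta_l$.

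*Summing over the count.* By (7), (8) and $0\le\alpha_l\le1$,

$$
|F_k-F|\ \le\ \Big|\sum_{l=1}^n(\pi_{kl}-\pi_l)\alpha_l\Big|+\sum_{l=1}^n\pi_l\,|\alpha_l-\beta_l|\ \le\ \eta_k+\varepsilon_k\sum_{l\ge1}l\pi_l\ =\ \eta_k+\frac{\lambda\,\varepsilon_k}{1-e^{-\lambda}} .
$$

The bound does not depend on $(v,m,n)$. By Theorem 1, $\varepsilon_k\to0$ and $\pi_{kl}\to\pi_l$ for each $l$. Since $(\pi_l-\pi_{kl})^+\le\pi_l$, dominated convergence gives $\eta_k\to0$, which completes the proof of (4). ■
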